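# A SHORT PROOF OF THE SHARP MINIMALITY CONDITIONS FOR CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a map between real normed spaces that is Fréchet-differentiable at a point $x$ of a convex set $A$, and let $g$ be a convex function that is finite and continuous at $f(x)$. Hamann gave four conditions equivalent to $g\circ f$ having a sharp minimum on $A$ at $x$. We prove this theorem by one cycle of short implications. The argument uses the Hahn–Banach theorem, but no subdifferential calculus, Lipschitz estimate for $g$ or weak\* topology. We also give short proofs of the accompanying efficiency conditions in vector optimization.

**Keywords.** Convex composite function; Sharp minimum; Separation theorem; Superefficiency; Henig properly efficient point.

**2020 Mathematics Subject Classification.** 49J52, 90C26, 90C29.

## 1. Introduction

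A vector optimization problem

$$\min\nolimits_K f(w),\quad w\in A\subseteq X, \tag{1.1}$$

with ordering cone $K$ can be studied near a point $x$ through the distance from $f(w)-f(x)$ to $-K$. This is a convex composite function of $w$, and its linear growth away from $x$ leads to strong forms of efficiency. One therefore needs criteria for sharp minima, in the sense of Cromme [4] and Polyak [11], of functions $g\circ f$ with $g$ convex and $f$ differentiable.

The main theorem of Hamann [10, Theorem 2.2] supplies four such criteria. Its proof combines a sufficient condition from [9], a chain rule from [2], a scalarization theorem from [7] and a lemma on support functions. That lemma in turn uses weak\*-compactness, separation in the dual space, the bipolar theorem and an approximation argument.

The first three criteria can also be assembled from standard convex analysis. One linearizes $f$ by means of the local Lipschitz continuity of $g$ and passes from local to global sharpness (compare [6, Lemmas 2.4 and 2.5]). Next, one uses that a convex function has a sharp minimum exactly when $0$ is interior to its subdifferential (see [14, Corollary 3] and [5, Theorem 2.2]). The sum rule, the linear chain rule and the max formula then turn this into the stated conditions.

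The proof below needs none of these intermediate results. Three observations replace them.

- The remainder of $f$, divided by the distance to $x$, can be inserted into $g$ itself. Continuity of $g$ at one point then controls the linearization in both directions.
- One separation in $Y\times\mathbb R$ produces the subgradient and the normal vector together. This is the classical separation behind the sandwich theorem (see [1]), and we carry it out in full.
- If the implications are arranged in a suitable cycle, neither the max formula nor the closedness of a sum of sets is ever required.

The theorem is Hamann's, and the contribution of this note is the shorter proof. Section 3 treats the vector optimization results of [10] in the same spirit.

In what follows, $X$ and $Y$ are real normed spaces, possibly incomplete, $f\colon X\to Y$ is a map and $g\colon Y\to\mathbb R\cup\{+\infty\}$ is convex. We write $B(x,r)$ for an open ball and $B(Y)$, $B(X^*)$ for closed unit balls. Interiors refer to the norm topology. A base of a cone $C$ is a convex set $\mathbf B$ with $C=\mathbb R_+\mathbf B$ and $0\notin\operatorname{cl}\mathbf B$. Further,

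$$\begin{aligned}
\partial g(y)&:=\{y^*\in Y^*\mid y^*(z-y)\le g(z)-g(y)\ \ \forall z\in Y\},\\
g'_+(y,z)&:=\inf\{\tfrac1s(g(y+sz)-g(y))\mid s>0\},\\
\sigma_M(z)&:=\sup\{l^*(z)\mid l^*\in M\},\\
N(A,x)&:=\{v^*\in X^*\mid v^*(w-x)\le0\ \ \forall w\in A\},\\
K^*&:=\{l^*\in Y^*\mid l^*(k)\ge0\ \ \forall k\in K\},\\
d_{-K}(y)&:=\inf\{\|y+k\|\mid k\in K\},\\
M\circ T&:=\{y^*\circ T\mid y^*\in M\}.
\end{aligned}$$

We use three textbook facts about normed spaces (see [13, Chapter 3]), the third only in Section 3.

**(S)** Let $E$ and $D$ be convex, with $\operatorname{int}E$ and $D$ nonempty and disjoint. Then there are a continuous linear functional $\ell$ and $\gamma\in\mathbb R$ such that $\ell<\gamma$ on $\operatorname{int}E$, $\ell\le\gamma$ on $E$ and $\ell\ge\gamma$ on $D$.

**(N)** For each $w\in X$ there is $u^*\in B(X^*)$ with $u^*(w)=\|w\|$.

**(U)** A set on which every continuous linear functional is bounded is norm bounded.

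## 2. Sharp minima of convex composite functions

**Definition 2.1.** A function $h\colon X\to\mathbb R\cup\{+\infty\}$, finite at $x\in A$, has a *sharp minimum on $A$ at $x$* if, for some $a,r>0$,
$$h(w)\ge h(x)+a\|w-x\|\quad\text{for all }w\in A\cap B(x,r).$$

One of the criteria involves the set scalarization of [8], taken with respect to the cone $N(A,x)$. For $S,M\subseteq X^*$ and $e\in N(A,x)$, it is
$$\psi_{S,e}(M):=\inf\{s\in\mathbb R\mid se+S\subseteq M+N(A,x)\}.$$

**Theorem 2.1.** ([10, Theorem 2.2]) *Suppose that $A\subseteq X$ is convex, $f$ is Fréchet-differentiable at $x\in A$, and $g$ is finite and continuous at $f(x)$. Fix any $e\in N(A,x)$, for instance $e=0$. The following are equivalent:*

1.) *$g\circ f$ has a sharp minimum on $A$ at $x$.*

2.) *For some $b>0$, $\ \sigma_{\partial g(f(x))}(f'(x)(w-x))\ge b\|w-x\|$ for all $w\in A$.*

3.) *For some $a>0$, $\ g'_+(f(x),f'(x)(w-x))\ge a\|w-x\|$ for all $w\in A$.*

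4.) *$0\in\operatorname{int}\big(\partial g(f(x))\circ f'(x)+N(A,x)\big)$.*

5.) *For some $c>0$, $\ \psi_{cB(X^*),e}\big(\partial g(f(x))\circ f'(x)\big)\le0$.*

*Proof.* After translations, $x=0$, $f(0)=0$ and $g(0)=0$. Then $y^*\in\partial g(0)$ means $y^*\le g$. Put $T:=f'(0)$ and write
$$f(w)=Tw+\|w\|\rho(w),\qquad \rho(w)\to\rho(0)=0\ \text{ as }w\to0.$$
Since $g$ is continuous at $0$, we have $g(\pm\rho(w))\to0$ as $w\to0$.

**1.) ⇒ 3.)** Let $a$ be as in Definition 2.1, and fix $w\in A$ and $s>0$. For small $t>0$, the point $tsw$ lies in $A$, and $f(tsw)$ is a convex combination of $sTw$, $\rho(tsw)$ and $0$, the first two weights being $t$ and $ts\|w\|$. Hence
$$ats\|w\|\le g(f(tsw))\le t\,g(sTw)+ts\|w\|\,g(\rho(tsw)).$$
Dividing by $ts$ and letting $t\downarrow0$ gives $a\|w\|\le g(sTw)/s$. Take the infimum over $s$.

**3.) ⇒ 4.)** Let $u^*\in aB(X^*)$. For $w\in A$ we have $u^*(w)\le a\|w\|\le g'_+(0,Tw)\le g(Tw)$. So the convex set
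$$D:=\{(Tw,u^*(w))\mid w\in A\}$$
misses the interior of $E:=\{(y,t)\in Y\times\mathbb R\mid g(y)\le t\}$. This interior contains $(0,1)$ by continuity. Take $\ell(y,t)=y^*(y)-\lambda t$ and $\gamma$ from (S). Since $(0,0)\in D\cap E$, we have $\gamma=0$. Since $\ell(0,1)<0$, we can scale to $\lambda=1$. Now $\ell\le0$ on $E$ says that $y^*\in\partial g(0)$, and $\ell\ge0$ on $D$ says that $u^*-y^*\circ T\in N(A,0)$. Thus $aB(X^*)\subseteq\partial g(0)\circ T+N(A,0)$.

**4.) ⇒ 5.)** For small $c>0$, the value $s=0$ is admissible in the definition of $\psi$.

**5.) ⇒ 2.)** Let $w\in A$ and $\varepsilon>0$. By (N), choose $u^*\in cB(X^*)$ with $u^*(w)=c\|w\|$. By 5.), $se+u^*\in\partial g(0)\circ T+N(A,0)$ for some $s<\varepsilon$. Evaluating at $w$ and using $e(w)\le0$, we get
$$\sigma_{\partial g(0)}(Tw)\ge s\,e(w)+c\|w\|\ge\varepsilon\,e(w)+c\|w\|.$$
Let $\varepsilon\downarrow0$.

**2.) ⇒ 1.)** Let $w\in A$ be so close to $0$ that $g(-\rho(w))\le b/2$. Every $y^*\in\partial g(0)$ satisfies $y^*\le g$, so
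$$y^*(Tw)=y^*(f(w))+\|w\|\,y^*(-\rho(w))\le g(f(w))+\tfrac b2\|w\|.$$
The supremum of the left side is at least $b\|w\|$. Hence $g(f(w))\ge\frac b2\|w\|$. ☐

**Remark 2.1.** In [10], statement 5.) is formulated for $e\in N(A,x)$ and derived for $e$ interior to that cone. The proof above covers every $e\in N(A,x)$. It also tracks the constants: the first four implications preserve them, and in the last one $b/2$ can be replaced in the conclusion by any positive number below $b$.

## 3. Consequences for efficiency in vector optimization

We now return to problem (1.1). In this section, $K\subseteq Y$ is a closed, convex and pointed cone, $f$ is Fréchet-differentiable at $x\in A\subseteq X$, and $T:=f'(x)$. The set $A$ is convex only where this is stated. The solution concepts are those used in [10]; see also [3, 12, 16].

**Definition 3.1.** Let $z\in S\subseteq Y$.

1.) $z$ is a *strictly efficient point* of $S$ if for each $\varepsilon>0$ there is $\delta>0$ with $(S-z)\cap(B(0,\delta)-K)\subseteq B(0,\varepsilon)$.

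2.) $z$ is a *superefficient point* of $S$ if the same holds with the larger set $\mathbb R_+(S-z)$ in place of $S-z$.

3.) $z$ is a *Henig properly efficient point* of $S$ with respect to a base $\mathbf B$ of $K$ if each convex neighborhood $V$ of $0$ with $0\notin\mathbf B+V$ contains a convex neighborhood $U$ of $0$ with $\mathbb R_+(S-z)\cap-(\mathbf B+U)=\emptyset$.

Write $d:=d_{-K}$ and $\varphi:=d(f(\cdot)-f(x))$. The function $d$ is sublinear and 1-Lipschitz. It vanishes on $-K$, so $\partial d(0)\subseteq K^*$. For $l^*\in K^*$ and $k\in K$ we have $l^*(y)\le l^*(y+k)\le\|l^*\|\|y+k\|$, whence
$$l^*(y)\le\|l^*\|\,d(y)\quad\text{for all }y\in Y. \tag{3.1}$$
Moreover, $\varphi(w)=d(T(w-x))+o(\|w-x\|)$. Therefore, for any $c>0$,
$$\|h\|\le c\,d(Th)\ \text{ for all }h\in A-x\quad\Longrightarrow\quad\varphi\text{ has a sharp minimum on }A\text{ at }x. \tag{3.2}$$

The next theorem contains Theorem 3.1 and Corollary 3.1 of [10]. The continuous differentiability assumed in that corollary is not needed. The last step of the proof is the known description of superefficiency by linear growth of $d$ (see [3, 15]).

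**Theorem 3.1.** *Assume that $\mathbb R_+(A-x)$ has a weakly compact base, and that each $w\in A\setminus\{x\}$ admits $l^*\in K^*$ with $l^*(T(w-x))>0$. Then there are $a,r>0$ such that*
$$d(f(w)-f(x))\ge a\|w-x\|\quad\text{for all }w\in A\cap B(x,r), \tag{3.3}$$
*and $f(x)$ is a superefficient, hence strictly efficient, point of $f(A\cap B(x,r))$.*

*Proof.* Let $\mathbf C$ be the base. Its elements are positive multiples of vectors $w-x$ with $w\in A\setminus\{x\}$. Since $K^*$ is a cone, the weakly open sets $\{h\mid l^*(Th)>1\}$, $l^*\in K^*$, cover $\mathbf C$. Choose a finite subcover, and let $m>0$ bound the norms of its functionals. By (3.1), $m\,d(Th)>1$ on $\mathbf C$. By (U), $\mathbf C$ is bounded, say by $c>0$. Thus $\|h\|\le cm\,d(Th)$ on $\mathbf C$, and by homogeneity on $A-x$. Now (3.2) gives (3.3).

Put $L:=\|T\|+1$ and shrink $r$ so that $\|f(w)-f(x)\|\le L\|w-x\|$ on $B(x,r)$. Then $\|y\|\le\frac La d(y)$ for all $y\in\mathbb R_+(f(A\cap B(x,r))-f(x))$. If such a $y$ lies in $B(0,\delta)-K$, then $d(y)<\delta$, so $\|y\|<L\delta/a$. ☐

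The following dual criterion is [10, Proposition 3.1]; see also [17].

**Proposition 3.1.** *If $X^*=K^*\circ T+N(A,x)$, then $\varphi$ has a sharp minimum on $A$ at $x$. For convex $A$, the converse holds.*

*Proof.* Let $H:=\{h\in\mathbb R_+(A-x)\mid d(Th)\le1\}$. Each $u^*\in X^*$ has the form $l^*\circ T+v^*$ with $l^*\in K^*$ and $v^*\in N(A,x)$, so $u^*\le\|l^*\|$ on $H$ by (3.1). The same argument applies to $-u^*$. By (U), $H$ is bounded, say by $c>0$. For $h\in A-x$ and $t>d(Th)$ we have $h/t\in H$, so $\|h\|\le ct$. Let $t\downarrow d(Th)$ and apply (3.2).

For the converse, apply Theorem 2.1 to $g=d(\cdot-f(x))$. By 4.) and $\partial d(0)\subseteq K^*$, the cone $K^*\circ T+N(A,x)$ is a neighborhood of $0$. It therefore equals $X^*$. ☐

It remains to prove the necessary condition [10, Theorem 3.2]. The first step recovers the fact, due to Borwein and Zhuang [3], that Henig proper efficiency with respect to a bounded base implies superefficiency.

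**Theorem 3.2.** *Assume that $\|Th\|\ge m\|h\|$ for some $m>0$ and all $h\in X$, as is the case when $T$ has a bounded inverse. Let $f(x)$ be a Henig properly efficient point of $f(A)$ with respect to a bounded base $\mathbf B$ of $K$. Then there are $a,r>0$ such that (3.3) holds and*
$$f(w)-f(x)\notin a\|w-x\|B(Y)-K\quad\text{for all }w\in A\cap B(x,r),\ w\ne x. \tag{3.4}$$
*If $A$ is convex, each $w\in A\setminus\{x\}$ admits $l^*\in K^*$ with $l^*(T(w-x))>0$.*

*Proof.* Let $c>0$ bound the norms on $\mathbf B$. Taking a small ball for $V$ in Definition 3.1, we find $\varepsilon>0$ with $\|y+u\|\ge\varepsilon$ for all $y\in\mathbb R_+(f(A)-f(x))$ and $u\in\mathbf B$. For such $y$ and $k=tu$ with $t>0$,
$$\|y+k\|=t\|y/t+u\|\ge t\varepsilon\ge\tfrac\varepsilon c\|k\|.$$
Hence $\|y\|\le\|y+k\|+\|k\|\le(1+c/\varepsilon)\|y+k\|$, which is also true for $k=0$. Taking the infimum over $k\in K$ gives $\|y\|\le(1+c/\varepsilon)\,d(y)$.

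Since $\|f(w)-f(x)\|\ge\frac m2\|w-x\|$ near $x$, we obtain (3.3). Halving $a$ makes the inequality strict for $w\ne x$, which yields (3.4). The last assertion follows from statement 2.) of Theorem 2.1 for $g=d(\cdot-f(x))$, because $\partial d(0)\subseteq K^*$. ☐

## 4. Conclusion

For convex $A$, with $f$ Fréchet-differentiable at $x$ and $g$ finite and continuous at $f(x)$, the five descriptions of a sharp minimum of $g\circ f$ follow from the convexity inequality, the subgradient inequality, one separation and one norming functional. The efficiency conditions of [10] then reduce to direct estimates for the distance to $-K$. Under the hypotheses of Theorem 3.1, differentiability at the single point $x$ is enough for local superefficiency.
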